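\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corr}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asmp}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\order}{\mathcal{O}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp Convergence Results for the Proximal Incremental Aggregated Gradient Method in Terms of the Condition Number of the Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the proximal incremental aggregated gradient (PIAG) method, with delays at most $K$, for minimizing a strongly convex average of $m$ smooth convex functions plus a convex regularizer. Existing complexity bounds grow with the Lipschitz constants of the individual component gradients. We show that under the same assumptions, PIAG needs at most $\frac14[(2K+1)Q_f+2K+2]\log(1/\epsilon)$ iterations to reach relative accuracy $\epsilon$. Here $Q_f$ is the condition number of the average itself, which can be $m$ times smaller than the condition number in earlier bounds. When gradients are sampled at the current iterate, as in the cyclic order, we determine the exact worst-case step size threshold for convergence and the optimal leading constant in the complexity. In both settings we obtain the exact worst-case function suboptimality at every iteration for an explicit range of step sizes.
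\end{abstract}

\section{Introduction}
We are concerned with the composite problem
\begin{equation}\label{eq:goal}
  \min_{x\in\Real^n} F(x)\triangleq f(x)+r(x),\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
in which the components $f_i:\Real^n\to\Real$ are convex and continuously differentiable, $f$ is $\mu$-strongly convex, and the regularizer $r$ is convex and may be non-smooth. The PIAG method stores one gradient of each component. With a constant step size $\eta>0$, it iterates
\begin{equation}\label{eq:update}
  g_k\triangleq\frac1m\sum_{i=1}^m\nabla f_i(x_{\tau_{i,k}}),\qquad
  x_{k+1}=\argmin_{x\in\Real^n}\Big\{\frac12\norm{x-x_k+\eta g_k}^2+\eta r(x)\Big\},
\end{equation}
where each delay $k-\tau_{i,k}$ is at most $K$. We write $F_k\triangleq F(x_k)-F(x^*)$, where $x^*$ solves \eqref{eq:goal}. The case $r=0$ with cyclic sampling is the method of Blatt, Hero and Gauchman \cite{bhg}.

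Let $L_i$ be the Lipschitz constant of $\nabla f_i$, and let $L=\frac1m\sum_iL_i$ and $Q=L/\mu$. The papers \cite{afj,vgo1} gave iteration complexities for PIAG that are quadratic in $K$. Vanli, G\"urb\"uzbalaban and Ozdaglar \cite{vgo2} then proved that $49Q(K+1)\log(F_0/\epsilon)$ iterations suffice to reach $F_k\le\epsilon$. Their theorem is the starting point of this paper. The best explicit bound known to us is due to Feyzmahdavian and Johansson \cite{fj}, who assume only quadratic growth and obtain about $(2K+1)(Q+1)\log(1/\epsilon)$ iterations with $\eta=1/((2K+1)L)$. Convergence for all $\eta<2/((2K+1)L)$ goes back to Tseng and Yun \cite{ty}. Sun et al.\ \cite{ssll} proved linear convergence on this range, and remarked that for the cyclic order it amounts to half of the step per pass that the gradient method allows. For $r=0$, Zhu, Heath and Mitra \cite{zhm} recently gave a short proof of an $\order(QK\log(1/\epsilon))$ bound with $\max_iL_i$ in place of $L$.

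The order $QK$ cannot be improved for a single delayed component \cite{ass}. For a sum, however, $Q$ is not the condition number of the objective. The proximal gradient method depends only on the Lipschitz constant $L_f$ of $\nabla f$ and on $Q_f=L_f/\mu$. Indeed, Taylor, Hendrickx and Glineur \cite{thg} showed that its exact worst case is $F_k=(1-\eta\mu)^{2k}F_0$ for $\eta\le2/(L_f+\mu)$. The two condition numbers can be far apart. For least squares with one observation per component, $L_f$ is the largest eigenvalue of the Hessian and $L$ is its trace. If $n=m$ and $f_i$ is $m/2$ times the square of the $i$th coordinate, then $Q_f=1$ and $Q=m$.

In this paper, we prove that PIAG satisfies
\[
  F_k\le(1-\eta\mu)^{2k}F_0\qquad\text{for all }k\ge0
\]
in the following two settings.
\begin{enumerate}
\item[(a)] The delays are arbitrary, as in \cite{vgo2}, and $\eta\le2/[(2K+1)L_f+2(K+1)\mu]$. The resulting complexity is
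\[
\tfrac14\big[(2K+1)Q_f+2(K+1)\big]\log(F_0/\epsilon).
\]
It does not depend on how $f$ is split into convex components. For large $Q_f$ it improves on \cite{fj} by a factor of about $4L/L_f$, and it is within a factor of about $3/2$ of optimal on every unregularized quadratic problem.
\item[(b)] Each new gradient is evaluated at the current iterate, in any order, and $\eta\le2/[(K+1)(L_M+2\mu)]$. The constant $L_M$ is defined in Section~\ref{sec:asmp}. One can always take $L_M=L$, and for quadratic components one can take $L_M=L_f$. With $Q_M=L_M/\mu$, the complexity is
\[
\tfrac14(K+1)(Q_M+2)\log(F_0/\epsilon),
\]
and the constant $\frac14$ is optimal. In this setting, convergence is guaranteed if and only if $\eta<2/((K+1)L_M)$. This closes the factor of two noted in \cite{ssll}.
\end{enumerate}
To our knowledge, both the dependence on $Q_f$ in (a) and the exact threshold in (b) are new. A guarantee per pass that is comparable to that of the gradient method was known for the different algorithm DIAG \cite{mgr}, under the assumption that every component is strongly convex.

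Our main step is to decompose the gradient error along the past steps of the method, summing over the components before taking norms. Convexity of the components then bounds the contribution of each step in terms of $L_f$. The exponential weighting that we use is related to the weighted constraints of \cite{lrp}. The distinction between (a) and (b) parallels a known fact in control, that sampled feedback can tolerate longer delays than feedback with arbitrary delays \cite{fridman}.

\section{Assumptions}\label{sec:asmp}
The components $f_i$ are convex and continuously differentiable throughout. The first four assumptions below hold in the setting of \cite{vgo2}.

\begin{asmp}[Lipschitz Gradient of the Sum]\label{a:lip}
The gradient $\nabla f$ is Lipschitz continuous on $\Real^n$. We denote its smallest Lipschitz constant by $L_f$.
\end{asmp}

\begin{asmp}[Strong Convexity]\label{a:sc}
For some $\mu>0$, the function $f-\frac\mu2\norm{\cdot}^2$ is convex.
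\end{asmp}

\begin{asmp}[Regularizer]\label{a:r}
The function $r:\Real^n\to(-\infty,\infty]$ is proper, closed and convex, and $r(x_0)<\infty$.
\end{asmp}

These assumptions ensure that $x^*$ exists and is unique. The optimality condition for \eqref{eq:update} gives
\begin{equation}\label{eq:step}
  x_{k+1}=x_k-\eta(g_k+h_{k+1})\qquad\text{for some }h_{k+1}\in\partial r(x_{k+1}).
\end{equation}

\begin{asmp}[Bounded Delay]\label{a:delay}
For some integer $K\ge0$, we have $(k-K)_+\le\tau_{i,k}\le k$ for all $i$ and all $k\ge0$.
\end{asmp}

The next assumption is used only where it is stated. It says that a stored gradient is either kept or replaced by the gradient at the current iterate.

\begin{asmp}[Sampling at the Current Iterate]\label{a:fresh}
We have $\tau_{i,k}\in\{\tau_{i,k-1},\,k\}$ for all $i$ and all $k\ge1$.
\end{asmp}

This covers the cyclic order, for which $K=m-1$, as well as essentially cyclic, reshuffled and adaptive orders with batches of any size.

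Under Assumption~\ref{a:fresh} we measure smoothness by matrices, as is done in, e.g., \cite{shr}. Fix symmetric matrices $M_i$ such that $\frac12x^\top M_ix-f_i(x)$ is convex, and set
\[
  L_M\triangleq\lambda_{\max}\Big(\frac1m\sum_{i=1}^mM_i\Big).
\]
Since both $f$ and $\frac{L_M}2\norm{\cdot}^2-f$ are convex, $L_f\le L_M$. Such matrices always exist: $M_i=mL_fI$ is admissible because
\[
\tfrac{mL_f}2\norm{\cdot}^2-f_i=m\big(\tfrac{L_f}2\norm{\cdot}^2-f\big)+\sum_{j\ne i}f_j .
\]
The choice $M_i=L_iI$ gives $L_M=L$. For quadratic components, $M_i=\nabla^2f_i$ gives $L_M=L_f$. For $f_i(x)=\phi_i(a_i^\top x)+\frac\mu2\norm{x}^2$ with $0\le\phi_i''\le c$, as in logistic regression, we may take $L_M=\mu+c\,\lambda_{\max}(\frac1m\sum_ia_ia_i^\top)$, which is the usual estimate of $L_f$.

\section{Main Result}
In this section, we prove the two convergence bounds and then show how far they are tight. By translating the variable and subtracting constants, we may assume that
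\[
  x^*=0,\qquad f(0)=r(0)=0,
\]
so that $F_k=F(x_k)$. In the four lemmas below, Assumptions \ref{a:lip}--\ref{a:delay} hold and $0<\eta<1/\mu$. We write
\[
  \delta\triangleq\eta\mu,\qquad \rho\triangleq1-\delta,\qquad e_k\triangleq\nabla f(x_k)-g_k,
\]
\[
  p_k\triangleq x_{k+1}-\rho^2x_k,\qquad w_k\triangleq\rho^{-k-1}x_{k+1}-\rho^{-k}x_k .
\]
The vectors $w_k$ vanish when the iterates shrink by exactly the factor $\rho$ at each step. We will bound every error term by these vectors, so that nothing is lost on such a trajectory.

For a symmetric matrix $A\succeq0$, let $\norm{v}_A^2=v^\top Av$. We will use the inequality
\begin{equation}\label{eq:polar}
  \ip{Au}{v}=\tfrac14\norm{u+v}_A^2-\tfrac14\norm{u-v}_A^2\le\tfrac14\norm{u+v}_A^2 .
\end{equation}

The first lemma represents the changes of all component gradients along a common segment.

\begin{lem}\label{lem:secant}
For any $x,y\in\Real^n$, there are symmetric matrices $H_1,\dots,H_m$ such that
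\[
  \nabla f_i(y)-\nabla f_i(x)=H_i(y-x),\qquad 0\preceq H_i\preceq M_i,\qquad
  \mu I\preceq\frac1m\sum_{i=1}^mH_i\preceq L_fI .
\]
\end{lem}

\begin{proof}
If the components are twice continuously differentiable, take $H_i=\int_0^1\nabla^2f_i(x+s(y-x))\,ds$. The matrix inequalities follow from the convexity of the functions
\[
f_i,\qquad \tfrac12\norm{\cdot}_{M_i}^2-f_i,\qquad f-\tfrac\mu2\norm{\cdot}^2,\qquad \tfrac{L_f}2\norm{\cdot}^2-f .
\]
In general, convolve all components with the same smooth, compactly supported probability density. Convolution preserves convexity and changes a quadratic function only by an affine function. Hence the four convexity properties hold for the smoothed components, and we obtain matrices $H_i$ for them. As the support of the density shrinks to the origin, the smoothed gradients converge pointwise to $\nabla f_i$. The matrices stay in a compact set, so passing to a convergent subsequence proves the lemma.
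\end{proof}

Let $H_{1,j},\dots,H_{m,j}$ be these matrices for the points $x_j$ and $x_{j+1}$. Telescoping each difference $\nabla f_i(x_k)-\nabla f_i(x_{\tau_{i,k}})$ and exchanging the sums, we get
\begin{equation}\label{eq:error}
  e_k=\frac1m\sum_{i=1}^m\sum_{j=\tau_{i,k}}^{k-1}H_{i,j}(x_{j+1}-x_j)
     =\sum_{j=(k-K)_+}^{k-1}A_{j,k}(x_{j+1}-x_j),
\end{equation}
where $A_{j,k}\triangleq\frac1m\sum_{i:\,\tau_{i,k}\le j}H_{i,j}$. The matrices left out of this last sum are positive semidefinite, and therefore
\begin{equation}\label{eq:A}
  0\preceq A_{j,k}\preceq\frac1m\sum_{i=1}^mH_{i,j}\preceq L_fI .
\end{equation}

The second lemma shows that one iteration contracts the suboptimality by $\rho^2$, up to a term that is linear in the gradient error.

\begin{lem}\label{lem:onestep}
For every $k\ge0$,
\[
  F_{k+1}\le\rho^2F_k-\Big(\frac1\eta-\frac{L_f}{2\rho}\Big)\norm{x_{k+1}-\rho x_k}^2+\ip{e_k}{p_k}.
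\]
\end{lem}

\begin{proof}
Write $x=x_k$, $y=x_{k+1}$, $p=p_k$ and $v=y-\rho x$. Let $\varphi=f-\frac\mu2\norm{\cdot}^2$. We treat the three terms of $F=r+\varphi+\frac\mu2\norm{\cdot}^2$ in turn. The subgradient inequality, the convexity of $r$ and $r(0)=0$ give
\begin{equation}\label{eq:r}
  r(y)\le r(\rho^2x)+\ip{h_{k+1}}{p}\le\rho^2r(x)+\ip{h_{k+1}}{p}.
\end{equation}

To treat $\varphi$, define for $s\in[0,1]$
\[
  c(s)=\rho^2+s(1-\rho^2),\qquad \theta(s)=\frac{s}{c(s)},\qquad
  z(s)=\frac{\rho^2x+sp}{c(s)}=x+\theta(s)(y-x).
\]
Then $cz'=p-c'z$. Since $c'\ge0$ and $\varphi$ is convex with $\varphi(0)=0$,
\begin{equation}\label{eq:deriv}
  \frac{d}{ds}\big[c\,\varphi(z)\big]
  =c'\big[\varphi(z)-\ip{\nabla\varphi(z)}{z}\big]+\ip{\nabla\varphi(z)}{p}
  \le\ip{\nabla\varphi(z)}{p}.
\end{equation}
For each $s$, Lemma~\ref{lem:secant} gives $\nabla\varphi(z)-\nabla\varphi(x)=\theta B(y-x)$ for some $0\preceq B\preceq(L_f-\mu)I$. We apply \eqref{eq:polar} to the vectors $\rho(y-x)$ and $p$, whose sum is $(1+\rho)v$, and obtain
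\[
  \ip{\nabla\varphi(z)}{p}\le\ip{\nabla\varphi(x)}{p}+\theta(s)\,\frac{(1+\rho)^2}{4\rho}\,(L_f-\mu)\norm{v}^2 .
\]
The function $\theta$ is concave, so $\int_0^1\theta(s)\,ds\le\theta(\frac12)=\frac1{1+\rho^2}\le\frac2{(1+\rho)^2}$. Integrating \eqref{eq:deriv} therefore yields
\begin{equation}\label{eq:phi}
  \varphi(y)-\rho^2\varphi(x)\le\ip{\nabla\varphi(x)}{p}+\frac{L_f-\mu}{2\rho}\norm{v}^2 .
\end{equation}

For the quadratic term, the identity $(1-\rho)(y+\rho x)=2p-(1+\rho)v$ gives
\begin{equation}\label{eq:quad}
  \frac\mu2\big(\norm{y}^2-\rho^2\norm{x}^2\big)=\frac{1-\rho}{2\eta}\ip{v}{y+\rho x}
  =\frac1\eta\ip{v}{p}-\frac{1+\rho}{2\eta}\norm{v}^2 .
\end{equation}
By \eqref{eq:step}, we have $h_{k+1}+\nabla\varphi(x)+v/\eta=e_k$. Adding \eqref{eq:r}, \eqref{eq:phi} and \eqref{eq:quad}, we find
\[
  F_{k+1}-\rho^2F_k\le\ip{e_k}{p}-\Big(\frac{1+\rho}{2\eta}-\frac{L_f-\mu}{2\rho}\Big)\norm{v}^2 .
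\]
The lemma follows because $\frac{1+\rho}{2\eta}+\frac\mu{2\rho}=\frac1\eta-\frac\mu2+\frac\mu{2\rho}\ge\frac1\eta$.
\end{proof}

In view of \eqref{eq:error}, the term $\ip{e_k}{p_k}$ is a sum of contributions from past steps. The next lemma bounds one such contribution by a weighted average of $\norm{w_j}_A^2,\dots,\norm{w_k}_A^2$.

\begin{lem}\label{lem:pair}
Let $0\le j<k$, $t=k-j$ and $A\succeq0$. Then
\[
  \rho^{-2k-2}\ip{A(x_{j+1}-x_j)}{p_k}
  \le\rho^{-2t}\,\frac{\norm{w_j}_A^2+\norm{w_k}_A^2+\delta\sum_{j<l<k}\norm{w_l}_A^2}{2+\delta(t-1)} .
\]
\end{lem}

\begin{proof}
Let $u_l=\rho^{-l}x_l$, so that $w_l=u_{l+1}-u_l$. The left-hand side equals
\[
  \rho^{-t-1}\ip{A(\rho u_{j+1}-u_j)}{u_{k+1}-\rho u_k},
\]
and
\[
  (\rho u_{j+1}-u_j)+(u_{k+1}-\rho u_k)=(u_{k+1}-u_j)-\rho(u_k-u_{j+1})=w_j+w_k+\delta\sum_{j<l<k}w_l .
\]
Let $\beta=2+\delta(t-1)$ be the sum of the coefficients in the last expression. By \eqref{eq:polar} and the Cauchy--Schwarz inequality, the left-hand side is at most
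\[
  \frac{\beta}4\,\rho^{-t-1}\Big(\norm{w_j}_A^2+\norm{w_k}_A^2+\delta\sum_{j<l<k}\norm{w_l}_A^2\Big).
\]
Finally, $(\beta/2)^2\le e^{\delta(t-1)}\le\rho^{-(t-1)}$, so that $\frac\beta4\rho^{-t-1}\le\rho^{-2t}/\beta$.
\end{proof}

We now sum these contributions over the iterations. For integers $N,a\ge0$, define
\[
  E_N\triangleq\sum_{k=0}^{N-1}\rho^{-2k-2}\ip{e_k}{p_k},\qquad
  W_N\triangleq\sum_{k=0}^{N-1}\norm{w_k}^2,\qquad
  S_a\triangleq\sum_{t=1}^a\rho^{-2t}.
\]

\begin{lem}\label{lem:sum}
For every $N\ge0$, we have $E_N\le L_fS_KW_N$. If Assumption~\ref{a:fresh} also holds, then $E_N\le\frac12L_MS_KW_N$.
\end{lem}

\begin{proof}
The second expression in \eqref{eq:error}, Lemma~\ref{lem:pair} and \eqref{eq:A} give
\[
  E_N\le L_f\sum_{t=1}^K\rho^{-2t}\sum_{k=t}^{N-1}
  \frac{\norm{w_{k-t}}^2+\norm{w_k}^2+\delta\sum_{k-t<l<k}\norm{w_l}^2}{2+\delta(t-1)} .
\]
For fixed $t$, an index $l$ is an endpoint of at most two of the intervals $[k-t,k]$ and is interior to at most $t-1$ of them. The sum over $k$ is thus at most $W_N$, which proves the first claim.

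For the second claim, we use the first expression in \eqref{eq:error}, Lemma~\ref{lem:pair} and $H_{i,j}\preceq M_i$. Since the denominator in Lemma~\ref{lem:pair} is at least $2$,
\begin{equation}\label{eq:blocks}
  E_N\le\frac1{2m}\sum_{i=1}^m\sum_{k=0}^{N-1}\sum_{j=\tau_{i,k}}^{k-1}\rho^{-2(k-j)}
  \Big(\norm{w_j}_{M_i}^2+\norm{w_k}_{M_i}^2+\delta\sum_{j<l<k}\norm{w_l}_{M_i}^2\Big).
\end{equation}
Fix $i$. By Assumption~\ref{a:fresh}, the sampling times of $f_i$ divide $\{0,\dots,N-1\}$ into blocks of consecutive integers, and $\tau_{i,k}$ is the first element of the block containing $k$. The pairs $j<k$ in \eqref{eq:blocks} are therefore exactly the pairs that lie in a common block. By Assumption~\ref{a:delay}, a block has at most $K+1$ elements.

Consider an index $l$ with $a$ elements before it and $b$ elements after it in its block, so that $a+b\le K$. In the sum over $j$ and $k$, the term $\norm{w_l}_{M_i}^2$ receives the coefficient $S_a$ from the pairs with $k=l$, the coefficient $S_b$ from those with $j=l$, and the coefficient $\delta S_aS_b$ from those with $j<l<k$. Since $1+(1-\rho^2)S_a=\rho^{-2a}$ and $\delta\le1-\rho^2$, the total is
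\[
  S_a+S_b+\delta S_aS_b\le S_a+\rho^{-2a}S_b=S_{a+b}\le S_K .
\]
Hence
\[
E_N\le\frac{S_K}2\sum_{l=0}^{N-1}\frac1m\sum_{i=1}^m\norm{w_l}_{M_i}^2\le\frac12L_MS_KW_N. \qedhere
\]
\end{proof}

We can now state the main theorem. Its first part needs no assumption beyond those of \cite{vgo2}.

\begin{thm}\label{thm:main}
Let Assumptions \ref{a:lip}--\ref{a:delay} hold, and suppose that either
\begin{enumerate}
\item[(a)] $\displaystyle 0<\eta\le\eta_f\triangleq\frac{2}{(2K+1)L_f+2(K+1)\mu}$, or
\item[(b)] Assumption~\ref{a:fresh} holds and $\displaystyle 0<\eta\le\eta_M\triangleq\frac{2}{(K+1)(L_M+2\mu)}$.
\end{enumerate}
Then the PIAG iterates satisfy
\begin{equation}\label{eq:rate}
  F_k\le(1-\eta\mu)^{2k}F_0\qquad\text{for all }k\ge0 .
\end{equation}
\end{thm}

\begin{proof}
In both cases $(K+1)\delta<1$, so the lemmas apply. We multiply the inequality of Lemma~\ref{lem:onestep} by $\rho^{-2k-2}$ and sum over $0\le k<N$ to get
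\begin{equation}\label{eq:master}
  \rho^{-2N}F_N\le F_0-\frac1\eta W_N+\Big(\frac{L_f}{2\rho}W_N+E_N\Big).
\end{equation}
It suffices to show that the term in parentheses is at most $W_N/\eta$.

We first claim that $S_a\le a/(1-(a+1)\delta)$ for $0\le a\le K$. This holds for $a=0$, and by induction
\[
  S_a=\frac{1+S_{a-1}}{\rho^2}\le\frac1{\rho^2}\Big(1+\frac{a-1}{1-a\delta}\Big)
  =\frac{a}{(1-\delta)(1-a\delta)}\le\frac a{1-(a+1)\delta}.
\]
We also have $1/\rho\le1/(1-(K+1)\delta)$. Together with Lemma~\ref{lem:sum} and $L_f\le L_M$, these bounds give
\[
  \frac{L_f}{2\rho}W_N+E_N\le\frac{C}{1-(K+1)\eta\mu}\,W_N,\qquad
  C=\begin{cases}(K+\frac12)L_f&\text{in case (a)},\\[2pt] \frac12(K+1)L_M&\text{in case (b)}.\end{cases}
\]
The coefficient of $W_N$ on the right is at most $1/\eta$ exactly when $\eta\,[C+(K+1)\mu]\le1$. In each case, this is the assumed bound on the step size. Thus \eqref{eq:master} yields $\rho^{-2N}F_N\le F_0$.
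\end{proof}

The following corollary records the iteration complexity and the range of step sizes for which we obtain linear convergence.

\begin{corr}\label{cor}
Let Assumptions \ref{a:lip}--\ref{a:delay} hold and let $0<\epsilon<F_0$.
\begin{enumerate}
\item[(a)] PIAG converges linearly for every $0<\eta<\frac2{(2K+1)L_f}$. With $\eta=\eta_f$, we have $F_k\le\epsilon$ whenever
\[
  k\ge\tfrac14\big[(2K+1)Q_f+2(K+1)\big]\log(F_0/\epsilon).
\]
\item[(b)] If Assumption~\ref{a:fresh} also holds, PIAG converges linearly for every $0<\eta<\frac2{(K+1)L_M}$. With $\eta=\eta_M$, we have $F_k\le\epsilon$ whenever
\[
  k\ge\tfrac14(K+1)(Q_M+2)\log(F_0/\epsilon).
\]
\end{enumerate}
\end{corr}

\begin{proof}
Assumption~\ref{a:sc} remains true when $\mu$ is replaced by any $\nu\in(0,\mu]$. As $\nu\to0$, the corresponding values of $\eta_f$ and $\eta_M$ tend to the two stated limits. For $\eta$ below the relevant limit, Theorem~\ref{thm:main} therefore gives $F_k\le(1-\eta\nu)^{2k}F_0$ for some $\nu>0$. The iterates also converge linearly, since $\frac\mu2\norm{x_k-x^*}^2\le F_k$. For the iteration counts, \eqref{eq:rate} gives $F_k\le e^{-2\eta\mu k}F_0$, which is at most $\epsilon$ once $k\ge\log(F_0/\epsilon)/(2\eta\mu)$.
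\end{proof}

For the cyclic order, part (b) gives $\frac14(Q_M+2)\log(F_0/\epsilon)$ passes over the components after the initial one. For quadratic components and any regularizer, this has the same leading term as the worst case of the optimally tuned proximal gradient method \cite{thg}.

We next show that these bounds are tight, or nearly so, on each individual unregularized quadratic problem. The first two constructions are the usual ones for the gradient method. The third is a discrete form of the classical example behind the $3/2$ stability bound for delay equations; see \cite{yorke}. By a \emph{run} we mean a choice of $x_0\ne x^*$ and of sampling times that satisfy Assumption~\ref{a:delay}.

\begin{prop}\label{prop:lower}
Let $r=0$ and let $f_1,\dots,f_m$ be any convex quadratic functions, with Hessians $M_i$. Suppose that $H=\frac1m\sum_iM_i$ has smallest eigenvalue $\mu>0$, and note that its largest eigenvalue is $L_f=L_M$. Let $\eta>0$.
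\begin{enumerate}
\item[(i)] Some run satisfying Assumption~\ref{a:fresh} has $F_k=(1-\eta\mu)^{2k}F_0$ for all $k$.
\item[(ii)] Some run satisfying Assumption~\ref{a:fresh} has
\[
  F_k\ge\Big(\frac{Q_f-1}{Q_f+1}\Big)^{2k/(K+1)}F_0
\]
for all positive multiples $k$ of $K+1$. If $\eta\ge\frac2{(K+1)L_f}$, some run satisfying Assumption~\ref{a:fresh} does not converge to $x^*$.
\item[(iii)] If $\eta\ge\frac3{(2K+1)L_f}$, some run does not converge to $x^*$.
\end{enumerate}
\end{prop}

\begin{proof}
We give all components the same sampling times $\tau_k$. With $x^*=0$, the iteration becomes $x_{k+1}=x_k-\eta Hx_{\tau_k}$.

For (i), take $\tau_k=k$ and let $x_0$ be an eigenvector of $H$ for $\mu$.

For (ii), take $\tau_k=(K+1)\lfloor k/(K+1)\rfloor$ and let $\gamma=(K+1)\eta$. Each block of $K+1$ iterations multiplies the iterate by $I-\gamma H$. Since
\[
\max\{|1-\gamma\mu|,\,|1-\gamma L_f|\}\ge\frac{Q_f-1}{Q_f+1},
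\]
starting at an eigenvector for $\mu$ or for $L_f$ proves the first claim. If $\gamma L_f\ge2$, then $|1-\gamma L_f|\ge1$, which proves the second.

For (iii), let $\alpha=\eta L_f$ and $q=\lfloor1/\alpha\rfloor$, so that $q\le\lfloor(2K+1)/3\rfloor\le K$. Start at an eigenvector for $L_f$ and take $\tau_k=(k-K)_+$ for $0\le k\le K+q$. Then $x_j=(1-j\alpha)x_0$ for $j\le K+1$, and $x_{K+q+1}=\xi x_0$ with
\[
  \xi=1-\alpha K-\alpha\sum_{j=0}^q(1-j\alpha)
     =\frac12-\alpha\Big(K+\frac12\Big)-\frac12(1-\alpha q)(\alpha q+\alpha-1).
\]
Both factors of the last product are nonnegative and $\alpha(K+\frac12)\ge\frac32$, so $\xi\le-1$. Repeating this schedule from $x_{K+q+1}$ onward gives a run that does not converge to $0$.
\end{proof}

By (i), the bound \eqref{eq:rate} is the exact worst case at every iteration. By (ii), the step size threshold in Corollary~\ref{cor}(b) is exact. Moreover, $\log\frac{Q_f+1}{Q_f-1}\le\frac2{Q_f-1}$ for $Q_f>1$. Hence, on every problem of Proposition~\ref{prop:lower}, the best $T$ for which some constant step size guarantees $F_k\le e^{-k/T}F_0$ for all runs satisfying Assumption~\ref{a:fresh} obeys
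\[
  \tfrac14(K+1)(Q_f-1)\le T\le\tfrac14(K+1)(Q_f+2).
\]
The same worst case occurs for the cyclic order, which reproduces the run in (ii) when $f_2=\dots=f_m=0$.

For arbitrary delays, Corollary~\ref{cor}(a) and (iii) place the step size threshold of each of these problems between $\frac2{(2K+1)L_f}$ and $\frac3{(2K+1)L_f}$. Together with (i), this shows that the complexity in Corollary~\ref{cor}(a) is optimal up to a factor of at most $\frac32+o(1)$ as $Q_f\to\infty$. We do not determine the exact threshold for arbitrary delays.

Finally, $L_M$ cannot be replaced by $L_f$ in the threshold of Corollary~\ref{cor}(b) when the components are not quadratic.

\begin{exmp}
Let $n=1$, $m=3$, $K=2$, $r=0$, $\eta=2-\sqrt2$ and $c=1-\eta$. Define convex components by
\[
  \tfrac13f_1'(x)=(x-c)_+,\qquad \tfrac13f_2'(x)=\max\{-c,\min\{x,c\}\},\qquad \tfrac13f_3'(x)=-(-x-c)_+ .
\]
Then $f'(x)=x$, so $L_f=1$ and $\eta<\frac23=\frac2{(K+1)L_f}$. Start at $x_0=1$. Sample all components at $k=0$, the components $f_2$ and $f_3$ at $k=1$, and the component $f_1$ at $k=3$. Since $x_1=c$ and $x_3=1-3\eta<c$, we have $g_0=g_1=g_2=1$ and $g_3=c$. Therefore
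\[
x_4=1-3\eta-\eta(1-\eta)=(2-\eta)^2-3=-1 .
\]
Repeat this schedule every four iterations, exchanging the roles of $f_1$ and $f_3$ each time. Assumptions \ref{a:delay} and \ref{a:fresh} hold, and $x_{4j}=(-1)^j$ for all $j\ge0$.
\end{exmp}

\end{document}
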